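# Probability Maximization with Random Linear Inequalities: Curvature Bounds and Polylogarithmically Many Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the maximization of $\mathrm{Prob}\{|\xi^Tx|\le1\}$ over a closed convex set $X\subseteq\mathbb R^n$. The vector $\xi$ has a symmetric log-concave density known only through samples, and $X$ is accessed through Euclidean projections. Let $1/h^*$ be the optimal probability and $\kappa$ the condition number of the covariance of $\xi$. We show that relative error $\epsilon$ is attained, at any fixed confidence, with $O(\sqrt\kappa\log^{44}(\kappa h^*/\epsilon))$ projections and $O(n^3(h^*/\epsilon)^2)$ samples. The number of projections does not depend on $n$, and neither smoothness nor strong convexity is assumed. The proof rests on a curvature inequality for the reciprocal of the probability. For $\kappa\ge4$, small $\epsilon$ and high dimension, deterministic methods need $\Omega(\sqrt\kappa\log(1/\epsilon))$ projections.

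## I. INTRODUCTION

The subject of this paper is the problem
$$\max_{x\in X} f(x)\triangleq \mathrm{Prob}\{|\xi^Tx|\le1\},\tag{1}$$
where $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\xi$ has an even log-concave density. The function $h\triangleq1/f$ is convex [3], so (1) is a chance-constrained problem that can be solved globally. When $X$ is complicated, projections onto it are expensive. Following Bardakci, Lagoa and Shanbhag [1], we ask how many are needed.

*Computational schemes:* Three lines of work bear on this question.

*Stochastic approximation.* For $\xi$ uniform on a symmetric convex body, Theorem 2 of [1] gives expected error $O(1/K^2)$ after $K$ projections, with $O(\epsilon^{-2-a})$ samples for any $a>0$. It concerns a smoothed surrogate of $h$, assumed convex with a Lipschitz gradient, and leaves the smoothing error open. The sequel [2] treats the unsmoothed problem, with rate $O(K^{-1/2+a})$ and $O(\epsilon^{-6-a})$ samples. Both use Gaussian samples and the Minkowski functional of the body.

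*Projection-efficient methods.* For Lipschitz convex objectives, $O(1/\epsilon)$ projections suffice [4]. Logarithmically many suffice for smooth, strongly convex objectives [5], but $h$ need have neither property (Example 1). Other reductions require a functional description of $X$ in addition to projections [6].

*Cutting planes.* These methods [7] depend logarithmically on $1/\epsilon$, but their number of calls to $X$ grows at least linearly with $n$.

**Contributions.** Theorem 2 replaces the rate $O(1/K^2)$ of [1] by the high-probability bound
$$\frac{h(x)-h^*}{h^*}\le\kappa h^*\exp\big(-c\,(K/\sqrt\kappa)^{1/44}\big),$$
valid once the right side is at most $1/2$. It holds for the unsmoothed problem, for every symmetric log-concave density, and uniformly in $n$. Only samples of $\xi$ are used, and their number grows as $\epsilon^{-2}$. To our knowledge, this is the first dimension-free projection bound for (1) that is polylogarithmic in $1/\epsilon$. Theorem 3 shows that deterministic methods cannot avoid the factor $\sqrt\kappa\log(1/\epsilon)$.

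The main new ingredient is Theorem 1. For regular densities with nearly identity covariance, it bounds the largest eigenvalue of $\nabla^2h$ by the sum of a few of the smallest, up to a small error. The sample bound comes from known results, chiefly [8].

**Organization of paper.** Section II collects the cited tools, and Section III gives the structural results. Section IV presents the scheme and its rate. Section V contains examples, including the lower bound, and Section VI concludes.

## II. NOTATION AND PRELIMINARY RESULTS

### A. Notation and Basic Definitions

The letters $c,C$ denote positive absolute constants that may change between occurrences. The integer $L$ always exceeds a sufficiently large absolute constant. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $B(y,r)$ for a closed ball. For a subspace $E$ with orthonormal basis $(e_i)$, put $\mathrm{tr}_EA=\sum_ie_i^TAe_i$. The covariance of $\xi$ is $\Sigma$, and $\kappa=\|\Sigma\|\|\Sigma^{-1}\|$.

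**Definition 1.** A symmetric log-concave vector is *normalized* if $I/3\preceq\Sigma\preceq3I$.

**Definition 2.** An *operation* is a step of real arithmetic, a random draw, or the solution of a convex quadratic program over an explicitly given intersection of a ball and halfspaces. Operations do not access $X$.

### B. Preliminary Results

We use freely Prékopa's theorem that marginals of log-concave functions are log-concave.

**Lemma 1.** The function $h$ is convex. If $\xi$ is normalized, its marginals of dimension one or two have densities at most $Ce^{-c\|\cdot\|}$, and those of dimension one have densities at least $c$ on $[-c,c]$. In that case $c(1+\|x\|)\le h(x)\le C(1+\|x\|)$, and $h$ is $C$-Lipschitz.

*Proof:* Convexity is [3, Lemma 6.2]. The density bounds are standard [9, Section 5] and give the bounds on $h$. A convex function with this growth is $C$-Lipschitz. ∎

**Lemma 2** (Klartag [10, Theorem 1.2]). Let $\nu$ be log-concave on $\mathbb R^k$, $k\ge2$, with covariance at most $b^2I$, and put $\psi=Cb\sqrt{\log k}$. Then $\mathbb E|g|\le\psi\,\mathbb E\|\nabla g\|$ for every locally Lipschitz $g$ with median zero. Consequently, $\nu\{|g|>r\}\le e^{-r/\psi}$ if $g$ is also $1$-Lipschitz.

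**Lemma 3** (Brenier, Caffarelli; see [11]). Let $e^{-U_0},e^{-U_1}$ be $C^2$ probability densities with $\nabla^2U_0\preceq bI$ and $\nabla^2U_1\succeq I/b$. The first is transported to the second by a $b$-Lipschitz map $T$ that is the gradient of a convex function. Almost everywhere, $U_1\circ T-U_0=\log\det\nabla T$.

**Lemma 4.** Let $\delta\in(0,1/2)$. Each of the following holds with probability at least $1-\delta$.

1. The second-moment matrix $\hat\Sigma$ of $C(n+\log^2(1/\delta))$ samples satisfies $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$.
2. The empirical version $\hat f$ of $f$ from $N$ samples satisfies $\sup|\hat f-f|\le C\sqrt{(n+\log(1/\delta))/N}$.
3. Let $g$ be convex and $C$-Lipschitz on a ball of radius $r$ in $\mathbb R^n$. Given evaluations of a function within $c\alpha/n$ of $g$, a randomized method finds an $\alpha$-minimizer of $g$ in $\mathrm{poly}(n,r/\alpha,\log(1/\delta))$ operations.

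*Proof:* By [12], $Cn$ samples give item 1 with probability $1-e^{-c\sqrt n}$. Appending independent Gaussian coordinates raises the confidence. Item 2 is the Vapnik–Chervonenkis bound [13] for slabs, whose VC dimension is $O(n)$. Item 3 is [8, Corollary 1], followed by Markov's inequality and repetition. ∎

## III. PROBLEM STATEMENT

**Problem 1.** Let $h^*=\min_Xh$. Given $\epsilon\in(0,1/2]$, independent samples of $\xi$, and an oracle for the Euclidean projection $\Pi_X$, find $x\in X$ with $h(x)\le(1+\epsilon)h^*$.

*Remark 1.* Such a point has $f(x)\ge(1-\epsilon)\max_Xf$. One-sided inequalities are also covered, since $\mathrm{Prob}\{\xi^Tx\le b\}=(1+f(x/b))/2$ for $b>0$.

### A. Curvature of the objective

Apart from a few exceptional directions, the curvatures of $h$ at a point are comparable.

**Theorem 1.** Let $\xi$ be normalized, with a smooth density $e^{-V}$ such that $e^{-L}I\preceq\nabla^2V\preceq e^LI$. If $\|x\|\le e^L$ and $E$ is a subspace of dimension $L^5$, then
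$$\|\nabla^2h(x)\|\le\mathrm{tr}_E\nabla^2h(x)+e^{-L}.$$

*Proof:* See Appendix.

### B. Propagation of flatness

The next consequence needs no regularity. If $h$ is nearly affine on a wide simplex of moderate dimension, it is nearly affine on a ball of full dimension. Set
$$k=(20L)^5,\qquad J=6Lk,\qquad\Lambda=240Jk,\qquad B_j=B(0,jR).$$

**Proposition 1.** Suppose $I/2\preceq\Sigma\preceq2I$, $1\le R\le e^L$, $e^{-L}\le\Delta\le R$ and $\rho\ge e^{-L}$. Let $a$ be affine, with $D=h-a\ge0$ on $B_3$. Let $y_0,\dots,y_J\in B_1$ satisfy $D(y_j)\le\Delta$, with each $y_j$ at distance at least $\rho$ from the affine hull of its predecessors. Then $D\le5\Delta$ on $B(y,\rho/\Lambda)$ for some $y\in\mathrm{conv}\{y_0,\dots,y_J\}$.

*Proof:* See Appendix.

## IV. A MULTISCALE LEVEL SCHEME

### A. Preprocessing and subroutines

Compute $\hat\Sigma$ as in Lemma 4 and change variables by $\xi\mapsto\hat\Sigma^{-1/2}\xi$ and $x\mapsto\hat\Sigma^{1/2}x$. This section uses the new coordinates, in which the covariance lies between $I/2$ and $2I$. The symbol $\kappa$ keeps its original value.

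**Lemma 5.** Given $b\in\mathbb R^n$ and $\gamma>0$, one can compute a point $b'$ with $\|b'-b\|\le\gamma$, together with its exact projection onto $X$ in the new coordinates. This takes $O(\sqrt\kappa\log(2+\kappa(\|b\|+h^*)/\gamma))$ calls to the original oracle.

*Proof:* See Appendix.

Taking $b=0$ and $\gamma=1$ gives $x_0\in X$ with $\|x_0\|\le\mathrm{dist}(0,X)+1$. By Lemma 1, we can choose $U_0=C(1+\|x_0\|)\ge h(x_0)$ and then $R=CU_0\ge U_0$ so that
$$h>U_0\ \text{ outside }B_1,\qquad R\le Ch^*.\tag{2}$$
Fix $\eta=c\epsilon R$ with $100\eta\le\epsilon h^*$, and fix $L=\lceil\log(R/\epsilon)+C\rceil$.

Draw $Cn^2(n+\log(1/\delta))R^2/\epsilon^2$ further samples and put $\hat h=1/\hat f$. Since $h\le CR$ on $B_3$, Lemma 4 gives $|\hat h-h|\le c\eta/n$ there, with $c$ as small as required.

**Lemma 6.** Let $Z\subseteq B_2$ be a point or a nonempty explicit intersection of a ball and halfspaces. A routine $\mathrm{Minorant}(Z)$, which does not access $X$, returns $y\in Z$ and an affine function $a$ with
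$$a\le h\ \text{ on }B_3,\qquad h(y)\le\min_Za+\eta .$$
It makes $O(\epsilon^{-2})$ calls to the method of Lemma 4(3) and is correct whenever they succeed.

*Proof:* See Appendix.

### B. The scheme and its rate

The outer loop is a level method in the sense of [14]. It maintains a point $\bar x\in X$, a polyhedron $Q\supseteq X$, an affine function $a_0$, and numbers $\lambda,U$ such that
$$h(\bar x)\le U\le U_0,\qquad a_0\le h\text{ on }B_3,\qquad a_0\ge\lambda\ge0\text{ on }Q\cap B_2.\tag{3}$$
Thus $\lambda\le h^*\le U$. Initially $\bar x=x_0$, $U=U_0$, $Q=\mathbb R^n$ and $a_0=\lambda=0$. The scheme runs *phases* until $\Delta\triangleq U-\lambda\le100\eta$, and then returns $\bar x$.

**Phase.** Put
$$\tau=\lambda+\Delta/2,\qquad g_0=\nabla a_0,\qquad D=h-a_0,\qquad P=Q\cap B_1\cap\{a_0\le\tau\}.$$
Since $a_0(x_0)\ge0$ and $a_0\le CR$ on $B_3$, we have $\|g_0\|\le C$. So $D$ has an absolute Lipschitz constant $C_0\ge1$.

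Run one *stage* for each $\ell=R,R/2,R/4,\dots$, ending with the first $\ell\le\Delta/C_0$. A stage starts from $Z=P$ and uses
$$\gamma=\ell/1000,\qquad\mu=\ell^2/(10^4\Delta),\qquad\rho=2\Lambda\ell.$$
Inequalities added to $Q$ are also added to $P$, and those added to $P$ are also added to $Z$.

**Probe at $z$.**

1. Apply Lemma 5 to $b=z-\mu g_0$, obtaining $b'$ and its projection $x\in X$. Add $(b'-x)^T(y-x)\le0$ to $Q$. If $x\notin B_2$, the probe ends.
2. Obtain $a$ from $\mathrm{Minorant}(\{x\})$. If $a(x)+\eta\le\tau+\Delta/4$, set $\bar x=x$ and $U=\tau+\Delta/4$, and end the phase.
3. Otherwise add $a(y)\le\tau$ to $P$, and add to $Z$ the inequality
$$a(y)-a_0(y)+\ell\|\nabla a-g_0\|\le5\Delta.\tag{4}$$

**Stage.** Repeat the following until $Z$ is empty.

- (S1) Compute $(y,a)=\mathrm{Minorant}(Z)$. If $\min_Za>\tau$, add $a\le\tau$ to $P$, which empties $Z$. Otherwise call $y$ an *anchor*, and let $S$ be the affine hull of this stage's anchors.
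- (S2) While $Z\neq\emptyset$ and $\mathrm{dist}(Z,S)<\rho$, take the shortest vector $w$ of $Z-S$, and probe as in Lemma 8 below until $\mathrm{dist}(Z,S+w)>\gamma/2$.

If all stages finish, replace $a_0$ by the function returned by $\mathrm{Minorant}(Q\cap B_2)$, set $\lambda=\tau-\Delta/4$, and end the phase.

Call $y\in B_1$ *$\ell$-deep* if $D\le5\Delta$ on $B(y,\ell)$. The left side of (4) is the maximum of $a-a_0$ over that ball, so $\ell$-deep points satisfy (4). Therefore
$$\text{after stage }\ell\text{ finishes, }P\text{ contains no }\ell\text{-deep point.}\tag{5}$$
By Proposition 1, this forces $P$ to lie near a low-dimensional affine subspace, which makes the next stage cheap.

**Lemma 7.** A probe at $z$ either ends the phase or leaves $\mathrm{dist}(z,Z)>\gamma$.

*Proof:* Suppose the phase continues and some $y\in Z$ with $\|y-z\|\le\gamma$ survives. Put $d=\|y-x\|$. The inequality added to $Q$ gives
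$$d^2-2\gamma d\le\mu\,g_0^T(y-x).\tag{6}$$
The segment $[y,x]$ lies in $Q$, and its part within $\ell$ of $y$ lies in $B_2$. By (3) and $a_0(y)\le\tau$, we have $g_0^T(y-x)\le\Delta\max(1,d/\ell)$. Hence (6) forces $d\le0.012\,\ell$, so $x\in B_2$ and step 3 was executed. Inequality (6) also gives $g_0^T(x-y)\le\gamma^2/\mu=\Delta/100$.

Since $a(x)\ge h(x)-\eta\ge a_0(x)-\eta$, inequality (4) yields $(\ell-d)\|\nabla a-g_0\|\le5\Delta+\eta$. As $\eta\le\Delta/100$, it follows that $d\|\nabla a-g_0\|\le0.07\Delta$. Therefore
$$a(x)+\eta\le a(y)+g_0^T(x-y)+d\|\nabla a-g_0\|+\eta\le\tau+0.09\Delta.$$
So step 2 would have ended the phase, a contradiction. ∎

**Lemma 8.** Let $F$ be an affine subspace of dimension $j\le J$. Within $CJ^2L$ probes, all at points of $B_2$, either the phase ends or $\mathrm{dist}(Z,F)>\gamma/2$.

*Proof:* Run the ellipsoid method [7] in $F$, starting from the ball of radius $2R$ about $\Pi_F(0)$, and stop once the conclusion holds. At a center $z$, probe if $\mathrm{dist}(z,Z)\le\gamma$. Lemma 7 then gives $\mathrm{dist}(z,Z)>\gamma$, which settles the case $j=0$.

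The unit vector $e$ along $z-\Pi_Z(z)$ satisfies $e^T(z-y)>\gamma$ on $Z$. Keep the half of the ellipsoid on which $e^T(\cdot-z)\le0$. While some $y\in Z$ lies within $\gamma/2$ of $F$, the ball of radius $\gamma/2$ in $F$ about $\Pi_F(y)$ survives all cuts. Each cut multiplies the volume by at most $e^{-1/(2j+2)}$. So there are at most $j(2j+2)\log(4R/\gamma)+1\le CJ^2L$ steps. ∎

**Theorem 2** (Error bound in terms of projections). Let $\xi$ have an even log-concave density, let $X$ be nonempty, closed and convex, and let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, the scheme returns $x\in X$ with $h(x)\le(1+\epsilon)h^*$, using
$$K\le C\sqrt\kappa\,\log^{44}(\kappa h^*/\epsilon)$$
Euclidean projections,
$$N\le Cn^2\big(n+\log^2(1/\delta)\big)(h^*/\epsilon)^2$$
samples, and $\mathrm{poly}(n,\kappa,h^*,1/\epsilon,\log(1/\delta))$ operations.

*Proof:* Allow failure probability $\delta/3$ for each of the two sampling events. Divide the remaining $\delta/3$ among the calls to Lemma 4(3), whose number is bounded by the counts below. Assume that nothing fails.

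*Correctness.* A phase ended by a probe preserves (3) and multiplies $\Delta$ by $3/4$.

Suppose instead that all stages finish. A point $y\in Q\cap B_1$ with $h(y)\le\tau$ would lie in $P$ and satisfy $D(y)\le\Delta$. It would be $\ell$-deep for the last $\ell$, because $C_0\ell\le\Delta$. This contradicts (5), so by (2) we have $h>\tau$ on $Q$. The new $a_0$ is therefore at least $\tau-\eta\ge\tau-\Delta/4$ on $Q\cap B_2$. Again (3) is preserved and $\Delta$ is multiplied by $3/4$.

Hence there are $O(L)$ phases, each with $O(L)$ stages. At termination, $h(\bar x)-h^*\le100\eta\le\epsilon h^*$.

*Each stage has at most $J$ anchors.* In the first stage $\rho>2R$, so (S2) can finish only with $Z$ empty, and there is at most one anchor.

In a later stage, every anchor satisfies $D(y)\le\tau+\eta-\lambda\le\Delta$. It also lies at distance at least $\rho$ from the affine hull of the earlier anchors. Our choice of $L$ ensures $\Delta,\rho\ge e^{-L}$. If there were $J+1$ anchors, Proposition 1 would give a $2\ell$-deep point in their convex hull. That hull lies in $P$ as it stood at the end of stage $2\ell$, contradicting (5).

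*Each execution of (S2) has $O(\Lambda^2)$ rounds.* Let $w,w'$ be consecutive shortest vectors. The convex set $Z-S$ only shrinks, and $\|w'-w\|>\gamma/2$. Hence
$$\|w'\|^2\ge\|w\|^2+\|w'-w\|^2\ge\|w\|^2+\gamma^2/4.$$
Since $\|w\|<\rho$ in every round, there are at most $4\rho^2/\gamma^2+1=O(\Lambda^2)$ rounds.

*Total.* We have $J=O(L^6)$ and $\Lambda=O(L^{11})$. The number of probes is therefore
$$O(L\cdot L\cdot J\cdot\Lambda^2\cdot J^2L)=O(L^{43}).$$
In each probe, $\|b\|$ and $1/\gamma$ are $e^{O(L)}$, so Lemma 5 uses $O(\sqrt\kappa(L+\log\kappa))$ projections. The bounds on $K$ and $N$ follow from $R\le Ch^*$. All other work consists of polynomially many operations and calls to Lemma 6. ∎

## V. EXAMPLES

**Example 1.** Let $\xi$ be uniform on $[-1,1]^n$. Then $h(te_1)=\max(1,|t|)$, so $h$ is not differentiable, contrary to [1, Proposition 1(ii)]. Also, $h(x)=x_1$ whenever $x_1\ge1+\sum_{j>1}|x_j|$, so $h$ is not strongly convex. Theorem 2 nevertheless applies, with $\kappa=1$.

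**Example 2.** Let $\xi$ be centered Gaussian with $\Sigma=\mathrm{diag}(I_m,\kappa I_m)$ and $\kappa\ge4$. The next bound adapts the chain construction of [7], [15], split between two oracles as in [16].

**Theorem 3.** In Example 2, let $m\ge2K+3$. Consider a deterministic method that knows the law of $\xi$ and makes at most $K$ projections. There is an affine subspace $X$ with $h^*<3/2$ on which its output $x$ is either infeasible or satisfies
$$h(x)/h^*\ge1+\tfrac13\exp\big(-8(K+1)/\sqrt\kappa\big).$$

*Proof:* See Appendix.

## VI. CONCLUSION

For symmetric log-concave data, problem (1) can be solved with a number of projections equal to $\sqrt\kappa$ times a polylogarithmic factor, in every dimension. This is a complexity result and not yet a practical method: the exponent $44$ has not been optimized, and the work between projections is heavy. It remains open whether $O(\sqrt\kappa\log(1/\epsilon))$ projections suffice.

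## APPENDIX

### Proof of Theorem 1

In this proof $k=L^5$. Marginals of $\xi$ inherit the bounds on $\nabla^2V$. The lower bound follows from Prékopa's theorem. The upper bound holds because the Hessian of a marginal potential is a conditional mean of the corresponding block of $\nabla^2V$, minus a covariance matrix. By symmetry, these potentials have gradient of norm at most $e^L\|\cdot\|$.

Let $x\ne0$, $\theta=x/\|x\|$, $t=1/\|x\|\ge e^{-L}$ and $u=\theta^T\xi$. Let $p$ be the density of $u$, evaluated at $t$ unless stated otherwise. Define
$$\sigma=-p'(t)\ge0,\qquad m=\mathbb E[\xi\mid u=t],\qquad M_z(t)=\int_{u=t}(z^T\xi)^2e^{-V},$$
and put $\omega=2t^2/f^2\le C(1+t)^2$. By symmetry, $f(x+sz)=2\,\mathrm{Prob}\{u+st\,z^T\xi\le t\}-1$. Its first two derivatives at $s=0$ are $-2tp\,z^Tm$ and $2t^2M_z'$. Therefore
$$\nabla h=\frac{2tp}{f^2}\,m,\qquad z^T\nabla^2h\,z=\omega\Big(-M_z'+\frac{4p^2(z^Tm)^2}{f}\Big).\tag{7}$$

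*Step 1: small sections.* Let $z$ be a unit vector, and let $\varphi(\zeta)$ be the marginal density on a plane containing $\theta$ and $z$. Differentiating under the integral gives
$$|M_z'|\le Ce^L\int_{u=t}(1+\|\zeta\|)^3\varphi.\tag{8}$$
By Cauchy–Schwarz and Lemma 1, this is at most $Ce^L\sqrt p\,e^{-ct}$. Also $p^2(z^Tm)^2\le pM_z\le Cpe^{-ct}$ and $1/f\le Ce^L$. Thus $\|\nabla^2h\|\le Ce^L\sqrt p$, which proves the theorem when $p\le e^{-10L}$. The same estimates show that $h$ is $C^2$ at the origin, with zero Hessian.

From now on $p>e^{-10L}$. By Lemma 1, $t\le CL$, $\omega\le CL^2$, and
$$\mathrm{Prob}\{|z^T\xi|>b\mid u=t\}\le Ce^{10L-cb}\qquad(\|z\|=1).\tag{9}$$
In particular $\|m\|\le CL$. Moreover $\|m\|/t\le CL$. This is immediate for $t\ge c$. For $t<c$ it follows from (7), using $\|\nabla h\|\le C$, $p\ge c$ and $f\le Ct$.

*Step 2: upper bound.* Let $z\perp m$ be a unit vector and let $b=C_1L$, with $C_1$ a large constant. Write $M_z=b^2p-G+H$, where $G$ and $H$ are the section integrals of $(b^2-(z^T\xi)^2)_+e^{-V}$ and $((z^T\xi)^2-b^2)_+e^{-V}$.

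The function $G$ is even and log-concave, so $G'(t)\le0$. The bound (8) applies to $H'$ with the integral restricted to $\|\zeta\|\ge b$, so $|H'|\le e^{-3L}$. Hence
$$z^T\nabla^2h\,z\le\omega(b^2\sigma+e^{-3L}).$$
In the direction $\theta$ we have $M_\theta=t^2p$, $\theta^Tm=t$ and $f\ge2tp$. So (7) gives $\theta^T\nabla^2h\,\theta\le\omega t^2\sigma$.

Any unit vector $z$ equals $z'+\alpha\theta$, with $\alpha=z^Tm/t$ and $z'\perp m$. Here $\|z'\|\le CL$ and $|\alpha|t\le CL$. Since $\nabla^2h\succeq0$, we conclude that
$$\|\nabla^2h\|\le CL^4\omega\sigma+e^{-2L}.\tag{10}$$

*Step 3: transport between opposite sections.* Choose $E'\subseteq E$ of dimension $k-2$, orthogonal to $\theta$ and $m$. Let $v$ be the projection of $\xi$ onto $E'$, and let $V(u,v)$ now denote the potential of $(u,v)$. Below, $\mathbb E$ refers to the conditional law $\nu$ of $v$ given $u=t$, which has mean zero. With $W=\partial_uV(t,v)$, formula (7) gives
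$$\sigma=p\,\mathbb EW,\qquad\mathrm{tr}_E\nabla^2h\ge\mathrm{tr}_{E'}\nabla^2h=\omega p\,\mathbb E[W\|v\|^2].\tag{11}$$

The conditional law given $u=-t$ is the reflection of $\nu$. Let $T$ be the $e^L$-Lipschitz map of Lemma 3 from $\nu$ to this reflection, and put $Y=T(v)-v$. Since $p(t)=p(-t)$ and $V$ is convex,
$$\log\det\nabla T=V(-t,T(v))-V(t,v)\ge-2tW+\nabla_vV^TY.$$
Apply $s-\log(1+s)\ge s^2/(2+2|s|)$ to the eigenvalues of $\nabla Y$. This gives
$$q\triangleq2tW-\nabla_vV^TY+\mathrm{div}\,Y\ \ge\ \mathrm{div}\,Y-\log\det\nabla T\ \ge\ \frac{\|\nabla Y\|_F^2}{2+2\|\nabla Y\|_F}.$$
Thus $q\ge0$ and $\|\nabla Y\|_F\le\sqrt{2q}+2q$.

Since $\mathbb E\|T\|^2=\mathbb E\|v\|^2$, we have $2\,\mathbb E[v^TY]=-\mathbb E\|Y\|^2$. Integration by parts now yields
$$2t\,\mathbb EW=\mathbb Eq,\qquad 2t\,\mathbb E[W\|v\|^2]=\mathbb E[q\|v\|^2]-\mathbb E\|Y\|^2.\tag{12}$$
By (9) and the Lipschitz bounds on $T$ and $\nabla V$, we also have $(\mathbb Eq^4)^{1/4}\le e^{2L}$.

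*Step 4: the positive term in (12).* Under its unconditional law, $v$ is normalized. By Lemma 2, $\|v\|$ then has median at least $\sqrt k/2$, and the set $A=\{\|v\|\le\sqrt k/4\}$ has probability at most $e^{-L^2}$.

The function $u\mapsto\int_Ae^{-V(u,v)}dv$ is even and log-concave, so its value at $t$ is at most $e^{-L^2}/(2t)$. Hence $\nu(A)\le e^{11L-L^2}$. By Cauchy–Schwarz,
$$\mathbb E[q\|v\|^2]\ge\frac k{16}\big(\mathbb Eq-\mathbb E[q1_A]\big)\ge\frac k{16}\mathbb Eq-e^{-4L}.\tag{13}$$

*Step 5: the negative term in (12).* We control the displacement by an isoperimetric inequality, an idea from [17], [18]. By (9), Lemma 2 applies to $\nu$ with $\psi\le CL\sqrt{\log k}$. Let $\tilde Y$ be $Y$ minus its vector of coordinatewise medians. Apply Lemma 2 to each $\tilde Y_i|\tilde Y_i|$ and sum:
$$\mathbb E\|\tilde Y\|^2\le2\psi\,\mathbb E\big[\|\tilde Y\|(\sqrt{2q}+2q)\big].$$
By Young's inequality and $\mathbb EY=0$,
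$$\mathbb E\|Y\|^2\le\mathbb E\|\tilde Y\|^2\le8\psi^2\,\mathbb Eq+8\psi\,\mathbb E[q\|\tilde Y\|].$$
The vector of medians has norm at most $(\mathbb E\|Y\|^2)^{1/2}\le CL\sqrt k$. Applying (9) to the coordinates of $v$ and $T(v)$ shows that $\|\tilde Y\|\le CL\sqrt k$ outside an event of probability $e^{-20L}$. By Hölder's inequality, that event contributes at most $e^{-7L}$ to $\mathbb E[q\|\tilde Y\|]$. Since $k=L^5$,
$$\mathbb E\|Y\|^2\le CL^2\sqrt{k\log k}\;\mathbb Eq+e^{-4L}\le\frac k{32}\mathbb Eq+e^{-4L}.\tag{14}$$

Combining (11)–(14) gives
$$\mathrm{tr}_E\nabla^2h\ge\frac k{32}\omega\sigma-\frac{\omega p}{t}e^{-4L}\ge\frac{L^5}{32}\omega\sigma-e^{-2L}.$$
Comparison with (10) proves the theorem. ∎

### Proof of Proposition 1

*A disc in the simplex.* The $J$ singular values of the matrix with columns $y_j-y_0$ have product at least $\rho^J$. Each is at most $2R\sqrt J\le e^{3L}\rho/2$. At least $k$ of them are at least $\rho/2$, since otherwise the product would be at most $e^{3Lk}(\rho/2)^J<\rho^J$.

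The standard simplex in $\mathbb R^J$ contains a ball of radius $1/(2J)$. Hence $\mathrm{conv}\{y_j\}$ contains a $k$-dimensional disc of radius $r=\rho/(4J)$. Let $y$ be its center and $E$ its direction space. By convexity, $D\le\Delta$ on the disc. Also $D\le CR$ on $B_3$, because $a\le CR$ there and $a(y_0)\ge-R$.

*Regularization.* Fix a unit vector $w$. Replace $\xi$ by its projection onto the span of $y$, $w$ and $E$. This leaves $h$ unchanged on that span, whose dimension is at most $k+2$.

With $s=e^{-20L}$, multiply the density by $e^{-s\|\xi\|^2}$, renormalize, and convolve with $\mathcal N(0,sI)$. The new law is normalized, and its potential has Hessian between $sI$ and $I/s$. So Theorem 1 applies with $20L$ in place of $L$.

The first modification changes $f$ by at most $Csk$. By the density bound in Lemma 1, the second changes it by at most $C\sqrt s$. The new function $\tilde h$ thus satisfies $|\tilde h-h|\le CR^2e^{-10L}\le\Delta/10$ on $B_3$. Put $\tilde D=\tilde h-a+\Delta/10$, so that $0\le D\le\tilde D\le D+\Delta/5$ there.

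*Leaving the disc.* For $z\in E$, let $b(z)=(1-\|z\|^2/r^2)_+$, and let $\chi$ be the probability density proportional to $b^{10k}$. On the disc,
$$\mathrm{tr}\,\nabla^2b^{10k}\le400k^2r^{-2}b^{10k-2}\le1600k^2r^{-2}\big(b^{10k}+2^{-10k}\big).$$
The mean of $b^{10k}$ over the disc is at least $2^{-k}(3/4)^{10k}\ge e^{3k}2^{-10k}$.

For $|t|\le r/(60k)=\rho/\Lambda$, define
$$\phi(t)=\int_E\chi(z)\,\tilde D(y+z+tw)\,dz\ge0.$$
Theorem 1 and two integrations by parts give
$$\phi''(t)\le\int_E(\mathrm{tr}\,\nabla^2\chi)\,\tilde D+e^{-20L}\le1600k^2r^{-2}\big(\phi(t)+CRe^{-3k}\big)+e^{-20L}.$$
Let $M$ be the maximum of $\phi$ on this interval. We have $\phi(t)+\phi(-t)\le2\phi(0)+t^2\max\phi''$ and $\phi(0)\le1.2\Delta$. Hence $M\le2.4\Delta+M/2+0.1\Delta$, that is, $M\le5\Delta$.

By Jensen's inequality, $D(y+tw)\le\phi(t)\le5\Delta$. Since $w$ was arbitrary, the proof is complete. ∎

### Proof of Lemma 5

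In the original coordinates, the task is to minimize $\frac12(x-b)^T\hat\Sigma(x-b)$ over $X$. This quadratic has condition number at most $4\kappa$. The accelerated projected gradient method [15], started at $\Pi_X(b)$, converges at rate $e^{-cj/\sqrt\kappa}$ in the iteration number $j$.

For an iterate $x$, put
$$x^+=\Pi_X\big(x-\hat\Sigma(x-b)/\|\hat\Sigma\|\big),\qquad b'=b+\big(\|\hat\Sigma\|\hat\Sigma^{-1}-I\big)(x-x^+).$$
The vector $\hat\Sigma(b'-x^+)=\|\hat\Sigma\|(x-x^+)-\hat\Sigma(x-b)$ is normal to $X$ at $x^+$. So $x^+$ is the exact projection of $b'$ in the new metric.

The map $x\mapsto x^+$ is nonexpansive and fixes the minimizer. Hence, in the new norm,
$$\|b'-b\|\le C\kappa^Ce^{-cj/\sqrt\kappa}\,\mathrm{dist}(b,X).$$
Finally, $\mathrm{dist}(b,X)\le\|b\|+Ch^*$ by Lemma 1. Stop as soon as $\|b'-b\|\le\gamma$. ∎

### Proof of Lemma 6

Let $\alpha=\eta/20$. Find an $\alpha$-minimizer of $h+C\,\mathrm{dist}(\cdot,Z)$ on $B_3$, where $C$ is a Lipschitz constant of $h$. Its projection $y$ onto $Z$ satisfies $h(y)\le\min_Zh+\alpha$.

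The slope of $a$ is found by a perceptron iteration that starts at $g=0$. Let $z$ be an $\alpha$-minimizer of $h-g^T(\cdot)$ on $B_3$, and let $u$ minimize $g^T(\cdot)$ on $Z$. Then $a=\hat h(z)+g^T(\cdot-z)-2\alpha$ lies below $h$ on $B_3$. If $a(u)\ge\hat h(y)+\alpha-\eta$, return $(y,a)$. Otherwise
$$h(z)+g^T(u-z)\le\min_Zh+6\alpha-\eta\le\min_Zh-\eta/2.$$

Let $g^*$ be a subgradient of $h$ certifying optimality on $Z$. Then $\|g^*\|\le C$ and $h(z)+g^{*T}(u-z)\ge\min_Zh$. So $(g^*-g)^T(u-z)\ge\eta/2$, while $\|u-z\|\le5R$.

Adding $\eta(u-z)/(50R^2)$ to $g$ therefore lowers $\|g-g^*\|^2$ by at least $\eta^2/(100R^2)$. Thus $\|g\|\le C$ throughout, and the iteration stops within $O(R^2/\eta^2)=O(\epsilon^{-2})$ steps. ∎

### Proof of Theorem 3

Take orthonormal vectors $u_1,\dots,u_{K+2}$ in the first eigenspace of $\Sigma$, and $v_1,\dots,v_{K+2}$ in the second. Use the orthonormal coordinates $\alpha_i=(u_i+v_i)^Tx/\sqrt2$ and $\beta_i=(u_i-v_i)^Tx/\sqrt2$. Define
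$$X=\{x:\ \alpha_1=s,\ \ \beta_i=\alpha_{i+1}\text{ for }i\le K+1\}.$$
Choose $s>0$ so that $\min_Xx^T\Sigma x=1$. This value of $s$ does not depend on the vectors chosen.

We may assume there are exactly $K$ queries $z_1,\dots,z_K$. Call the output $z_{K+1}$. Fix $u_1,v_1$ in advance. After seeing $z_j$, choose $u_{j+1},v_{j+1}$ orthogonal to $z_1,\dots,z_j$ and to the earlier vectors, which is possible since $m\ge2K+3$.

Projection onto $X$ sets $\alpha_1=s$ and averages each pair $(\beta_i,\alpha_{i+1})$. So $\Pi_X(z_j)$ depends only on vectors already chosen, and the answers are consistent. The output has $\alpha_{K+2}=0$.

Put $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The contribution of block $i$ to $x^T\Sigma x$ is
$$\tfrac12(\alpha_i+\beta_i)^2+\tfrac\kappa2(\alpha_i-\beta_i)^2=\sqrt\kappa(\alpha_i^2-\beta_i^2)+\tfrac12(\sqrt\kappa+1)^2(\beta_i-r\alpha_i)^2.$$
The feasible choice $\alpha_i=sr^{i-1}$, $\beta_i=sr^i$ shows that $s^2\sqrt\kappa\ge1$.

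A feasible output has $\beta_{K+1}=0$, and hence $\sum_{i\le K+1}r^{K+1-i}(\beta_i-r\alpha_i)=-sr^{K+1}$. By Cauchy–Schwarz,
$$\sum_{i\le K+1}(\beta_i-r\alpha_i)^2\ge s^2r^{2K+2}(1-r^2).$$
Sum the first $K+1$ blocks and use $(\sqrt\kappa+1)^2(1-r^2)=4\sqrt\kappa$. This gives $x^T\Sigma x\ge1+2r^{2K+2}$.

Finally, $h(x)=H(\sqrt{x^T\Sigma x})$, where $H(y)=1/\mathrm{Prob}\{|\mathcal N(0,1)|\le1/y\}$. We have $H(1)<3/2$, and $d\log H/d\log y\ge e^{-1/2}>0.6$ for $y\ge1$. Therefore
$$h(x)/h^*\ge(1+2r^{2K+2})^{0.3}\ge1+r^{2K+2}/3.$$
The claim follows because $r\ge e^{-4/\sqrt\kappa}$ for $\kappa\ge4$. ∎

## REFERENCES

[1] I. E. Bardakci, C. Lagoa, and U. V. Shanbhag. Probability maximization with random linear inequalities: Alternative formulations and stochastic approximation schemes. arXiv:1802.09682, 2018.

[2] I. E. Bardakci, A. Jalilzadeh, C. Lagoa, and U. V. Shanbhag. Probability maximization via Minkowski functionals: convex representations and tractable resolution. *Math. Program.*, 199:595–637, 2023.

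[3] S. G. Bobkov. Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields*, 147:303–332, 2010.

[4] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. *NeurIPS*, 2020.

[5] L. Zhang, T. Yang, R. Jin, and X. He. $O(\log T)$ projections for stochastic optimization of smooth and strongly convex functions. *ICML*, 2013.

[6] T. Yang, Q. Lin, and L. Zhang. A richer theory of convex constrained optimization with reduced projections and improved rates. *ICML*, 2017.

[7] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[8] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *COLT*, 2015; arXiv:1501.07242.

[9] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358, 2007.

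[10] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[11] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214:547–563, 2000.

[12] R. Adamczak, A. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 23:535–561, 2010.

[13] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[14] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Math. Program.*, 69:111–147, 1995.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

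[17] A. Figalli, F. Maggi, and A. Pratelli. A mass transportation approach to quantitative isoperimetric inequalities. *Invent. Math.*, 182:167–211, 2010.

[18] D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms and applications. *Canad. J. Math.*, 69:481–501, 2017.
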